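# Sharp Bessel Inequalities for the Non-Stationary Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the iterates of the Augmented Lagrangian Method for a linear equation $Ku=g$ in Hilbert spaces can move in data space while the discrepancy stagnates. For the Tikhonov-Morozov method, $\|Ku_n-Ku_m\|^2$ is at most the decrease of the squared discrepancy between steps $m$ and $n$. For general convex penalties a factor is needed, and we determine its worst-case value for every choice of the step parameters. Across $N$ equal steps it is $1+\frac13+\dots+\frac1{2N-1}$. The quadratic variation of the first $N$ iterates with equal steps, relative to the first squared discrepancy, has the smaller worst-case order $\sqrt{\log N}$. For smooth, strongly convex penalties with condition number $\kappa\to\infty$, the best factor valid for all operators and parameters is $(\frac12+o(1))\log\kappa$. Finally, we show that every run of the method is an exact Bregman distance flow for a modified penalty, and that no universal factor exists for such flows.

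## 1. Introduction

Let $K:H_1\to H_2$ be a bounded linear operator between Hilbert spaces and let $J$ be a convex functional. We study the iterative regularization of the problem

$$J(u)\to\min\qquad\text{subject to}\qquad Ku=g \tag{1}$$

by the *Augmented Lagrangian Method* (ALM) of Hestenes [12] and Powell [14], known in imaging as Bregman iteration [13]. The data $g$ may be exact or noisy.

**Algorithm 1.1** (the ALM). Given $p_0\in H_2$ and parameters $\tau_n>0$, set for $n\ge1$

$$u_n\in\operatorname*{argmin}_{u\in H_1}\Big(\frac{\tau_n}{2}\|Ku-g\|^2+J(u)-\langle p_{n-1},Ku-g\rangle\Big),\qquad p_n=p_{n-1}+\tau_n(g-Ku_n).$$

We write $r_n=g-Ku_n$ for the residuals and $t_n=\tau_1+\dots+\tau_n$. Frick and Scherzer [7] analyze the ALM as a generalization of the *Tikhonov-Morozov method* [8], in which $J=\frac12\|L\cdot\|^2$ with a closed, densely defined operator $L$. They show that the discrepancy $\|r_n\|$ is non-increasing, and their convergence rates depend on the parameters only through $t_n$.

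The discrepancy is the quantity that is monitored in practice [6]. If it hardly changes over a range of steps, does the fit $Ku_n$ hardly change as well? In quantitative form, we ask for the best constant $C$ in

$$\boxed{\|Ku_n-Ku_m\|^2\le C\big(\|r_m\|^2-\|r_n\|^2\big),\qquad 1\le m<n.}\tag{2}$$

We call (2) a *Bessel inequality*. It bounds the energy of the detail added between two steps by the energy removed from the residual.

The inequality holds with $C=1$ for the Tikhonov-Morozov method. Its analogue also holds with $C=1$ along the Tikhonov path of any convex $J$ (Remark 2.3). For the ALM, which combines these two cases, the answer is different.

- **General convex penalties.** The best constant is
$$\boxed{\Lambda_{m,n}=\sum_{k=m+1}^n\frac{\tau_k}{\tau_k+2(t_n-t_k)}}\tag{3}$$
(Theorems 4.2 and 5.2). For $m\ge2$ it is already the best constant for the $\ell^1$-norm and for one-dimensional total variation, if $K$ is allowed to vary. It depends on the order of the parameters: it is bounded for geometrically increasing, logarithmic for constant, and linear in $n-m$ for geometrically decreasing parameters.
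- **Quadratic variation.** For constant parameters, the sum of the left-hand sides of (2) over a partition of $\{1,\dots,N\}$ is $\mathcal O(\sqrt{\log N})\,\|r_1\|^2$. This order is optimal (Theorem 6.1).
- **Well-conditioned penalties.** If $J$ is smooth and strongly convex with condition number $\kappa$, then $C=\frac12\log\kappa+9$ works for all $K$ and all parameters. The factor $\frac12$ is optimal (Theorem 7.1).
- **Flows.** The interpolants of the ALM solve the Bregman distance flow exactly, for a modified penalty. The flow satisfies (2) with no universal constant (Section 8).

By Rockafellar's duality [16], the ALM is a proximal point method for the multipliers. The case $n=m+1$, $C=1$ of (2) is classical in that setting [1, 10], and it gives $C=n-m$ by the Cauchy-Schwarz inequality. We know of no better general estimate. The exact worst-case results of Taylor, Hendrickx and Glineur [18] and of Gu and Yang [9] concern the objective value and the norm of the last residual. They do not address the motion of the residual vector. For flows of one-homogeneous functionals, Burger et al. [2] prove a Parseval identity and the orthogonality of scales under additional structural conditions on polyhedral penalties.

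Two of our tools have precedents. The construction of penalties from prescribed subgradients goes back to Rockafellar [15] and underlies the performance estimation technique [18, 19]. The comparison of a last iterate with shrinking tail averages is borrowed from the analysis of subgradient methods by Shamir and Zhang [17], where it also produces an unavoidable logarithm [11].

## 2. Basic Definitions

In this section we fix the setting and verify the two benchmark cases.

**Assumption 2.1.** $H_1$ and $H_2$ are real Hilbert spaces, $K:H_1\to H_2$ is linear and bounded, and $g,p_0\in H_2$. The functional $J:H_1\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semi-continuous. The sub-level sets of $\|K\cdot\|^2+J$ are weakly sequentially pre-compact.

This assumption is in force for every run of the ALM. It guarantees that the minimizers in Algorithm 1.1 exist. The iterates are characterized by

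$$p_n=p_{n-1}+\tau_nr_n,\qquad \xi_n:=K^*p_n\in\partial J(u_n),\qquad n\ge1,\tag{4}$$

and $p_n$ and $r_n$ do not depend on the choice of the minimizers (see [7, Thm. 3.1 and Prop. 4.2] and their proofs). We abbreviate the Bregman distances between iterates by

$$D_{j,l}=J(u_j)-J(u_l)-\langle\xi_l,u_j-u_l\rangle\ge0 .$$

**Definition 2.2.** (i) $J$ has *condition number at most* $\kappa\ge1$ if, for some $\mu>0$, it is $\mu$-strongly convex and has a $\kappa\mu$-Lipschitz gradient on $H_1$.

(ii) The *quadratic variation* of the first $N$ iterates is

$$V_N=\max_{1\le n_0<\dots<n_q\le N}\ \sum_{i=1}^q\|Ku_{n_i}-Ku_{n_{i-1}}\|^2 .$$

**Remark 2.3.** (i) Let $J=\frac12\|L\cdot\|^2$. Then $A=\partial(J^*\circ K^*)$ is a non-negative self-adjoint linear relation, and $Ku_k\in Ap_k$. Taking differences gives $r_k=(I+\tau_kA)^{-1}r_{k-1}$ for $k\ge2$. These resolvents commute, so $r_n=Rr_m$ with $0\le R\le I$. Since $(I-R)^2\le I-R^2$, inequality (2) holds with $C=1$.

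(ii) Let $J$ be arbitrary, and let $r^t$ be the residual after a single step with parameter $t$. For $s<t$ the monotonicity of $\partial J$ gives $\langle tr^t-sr^s,r^s-r^t\rangle\ge0$. This is equivalent to

$$\|r^s-r^t\|^2\le\tfrac{t-s}{t+s}\big(\|r^s\|^2-\|r^t\|^2\big).$$

## 3. The Residual Sequences of the ALM

In this section we describe all sequences that occur as residuals. For a finite or infinite sequence $r_1,r_2,\dots$ in $H_2$ and $j<l$, put

$$S_{j,l}=\sum_{k=j+1}^l\tau_k\langle r_j-r_k,r_k\rangle=\frac12\sum_{k=j+1}^l\tau_k\Big(\|r_j\|^2-\|r_k\|^2-\|r_j-r_k\|^2\Big).\tag{5}$$

The sequence is called *admissible* if $S_{j,l}\ge0$ for all $j<l$. The choice $l=j+1$ shows that the norms of an admissible sequence are non-increasing.

**Lemma 3.1.** *The residuals of the ALM are admissible. More precisely,*

$$S_{j,l}=D_{j,l}+\sum_{k=j+1}^lD_{k,k-1}.\tag{6}$$

*Proof.* By (4) and the definition of the Bregman distance,

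$$\tau_k\langle r_j-r_k,r_k\rangle=\langle\xi_k-\xi_{k-1},u_k-u_j\rangle=D_{j,k}-D_{j,k-1}+D_{k,k-1}.$$

Sum over $k$ and use $D_{j,j}=0$. □

**Proposition 3.2.** *Let $u_k\in H_1$ be such that $r_k=g-Ku_k$ is admissible. Put $p_k=p_0+\sum_{i\le k}\tau_ir_i$ and*

$$\tilde J=\sup_{k\ge0}\ell_k,\qquad \ell_k(u)=\langle p_k,Ku-g\rangle+\sum_{i=1}^k\tau_i\|r_i\|^2 .\tag{7}$$

*Then $\tilde J$ is proper, convex and lower semi-continuous, and $K^*p_{j-1},K^*p_j\in\partial\tilde J(u_j)$ for every $j\ge1$.*

*Proof.* We have $\ell_k(u_j)-\ell_{k-1}(u_j)=\tau_k\langle r_k-r_j,r_k\rangle$. For $k\le j$ this is non-negative, because $\|r_k\|\ge\|r_j\|$. For $k=j$ it vanishes. For $l>j$ we obtain $\ell_l(u_j)-\ell_j(u_j)=-S_{j,l}\le0$.

Hence the supremum defining $\tilde J(u_j)$ is attained at $k=j-1$ and at $k=j$. All assertions follow, since $\ell_k$ is affine with gradient $K^*p_k$. □

For $K=\mathrm{Id}$, Assumption 2.1 holds for $\tilde J$ because it has an affine minorant. By (4), *the admissible sequences are therefore exactly the residual sequences of the ALM.* The next statement provides penalties that are norms.

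**Corollary 3.3.** *In Proposition 3.2 let $K=\mathrm{Id}$, $p_0=0$, $r_1=g$ and $\|r_k\|^2=\langle r_k,g\rangle$ for all $k$. Assume that the $p_k$ are bounded and that $\langle p_k,u_j\rangle\ge\gamma>0$ for $k\ge1$, $j\ge2$. Then*

$$\varphi(u)=\max\Big\{\sup_k|\langle p_k,u\rangle|,\ \gamma\|u\|/\|g\|\Big\}$$

*is a norm with $p_{j-1},p_j\in\partial\varphi(u_j)$ for every $j\ge1$.*

*Proof.* Here $\ell_k(u)=\langle p_k,u\rangle$. Moreover $u_j\perp r_j$, so $\|u_j\|\le\|g\|$. For $j\ge2$ the preceding proof therefore gives $\varphi(u_j)=\langle p_{j-1},u_j\rangle=\langle p_j,u_j\rangle$. The same is true for $u_1=0$. Since $\langle p_k,\cdot\rangle\le\varphi$, the assertion follows. □

## 4. The Bessel Inequality

In this section we derive an exact decomposition of the right-hand side of (2). Fix $1\le m<n$ and put $T_j=t_n-t_j$ and $T=T_m$. For $m<j\le n$ let

$$\theta_j=\frac{\tau_j}{T_{j-1}},\qquad c_j=\frac{\theta_j}{2-\theta_j}=\frac{\tau_j}{T_{j-1}+T_j}.$$

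Thus $c_n=1$ and $\Lambda_{m,n}=c_{m+1}+\dots+c_n$. We also use the weights $\omega_m=1/T_m$ and $\omega_j=1/T_j-1/T_{j-1}$ for $m<j<n$.

The mean of the residuals over the last $h$ units of time, $0<h\le T$, is

$$M(h)=\frac1h\Big((h-T_j)r_j+\sum_{k=j+1}^n\tau_kr_k\Big),\qquad T_j<h\le T_{j-1}.\tag{8}$$

The function $M$ is continuous and equals $r_n$ on $(0,\tau_n]$. We write $M_j=M(T_j)$ for $m\le j<n$.

**Lemma 4.1.** *Every sequence satisfies*

$$\boxed{\|r_m\|^2-\|r_n\|^2=\mathcal E+2\mathcal R,\qquad \mathcal R=\sum_{j=m}^{n-1}\omega_jS_{j,n},}\tag{9}$$

*where*

$$\mathcal E=\|r_m-M_m\|^2+\sum_{j=m+1}^{n-1}\frac{\|M_{j-1}-M_j\|^2}{c_j}=\|r_m-M(T)\|^2+2\int_0^Th\,\|M'(h)\|^2\,dh .\tag{10}$$

*Proof.* Put $e_j=T_j^{-1}\sum_{k=j+1}^n\tau_k\|r_k\|^2$ and $Q_j=2e_j-\|M_j\|^2$. Then $e_j=\langle r_j,M_j\rangle-S_{j,n}/T_j$. For $m<j<n$ we have

$$M_{j-1}=M_j+\theta_j(r_j-M_j),\qquad e_{j-1}=e_j+\theta_j(\|r_j\|^2-e_j).$$

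Since $\theta_j/T_j=\omega_j$, these identities give

$$Q_{j-1}-Q_j=\theta_j(2-\theta_j)\|r_j-M_j\|^2+2\omega_jS_{j,n}=\frac{\|M_{j-1}-M_j\|^2}{c_j}+2\omega_jS_{j,n}.$$

Furthermore, $Q_{n-1}=\|r_n\|^2$ and $\|r_m\|^2-Q_m=\|r_m-M_m\|^2+2\omega_mS_{m,n}$. Summation yields (9) with the first form of $\mathcal E$.

On $(T_j,T_{j-1})$ with $j<n$ we have $M'(h)=T_jh^{-2}(r_j-M_j)$. The integral of $2h\|M'\|^2$ over this interval is $\theta_j(2-\theta_j)\|r_j-M_j\|^2$. This proves the second form. □

**Theorem 4.2.** *Under Assumption 2.1, the ALM satisfies (2) with $C=\Lambda_{m,n}$.*

*Proof.* Write $r_m-r_n=(r_m-M_m)+\sum_{j=m+1}^{n-1}(M_{j-1}-M_j)$. The Cauchy-Schwarz inequality gives

$$\|r_m-r_n\|^2\le\Big(1+\sum_{j=m+1}^{n-1}c_j\Big)\mathcal E=\Lambda_{m,n}\,\mathcal E .$$

By Lemma 3.1 we have $\mathcal R\ge0$, so the assertion follows from (9). □

**Corollary 4.3.** (i) *We have $\Lambda_{m,n}\le1+\frac12\log\frac{t_n-t_m}{\tau_n}$. If $\tau_{m+1}\le\dots\le\tau_n$, the two sides differ by less than $0.06$.*

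(ii) *For constant parameters, $\Lambda_{m,m+N}=1+\frac13+\dots+\frac1{2N-1}$.*

(iii) *Let $q>1$. If $\tau_k=q^k$, then $\Lambda_{m,n}\le1+\frac12\log\frac q{q-1}$. If $\tau_k=q^{-k}$, then $\Lambda_{m,n}\ge\frac{q-1}{q+1}(n-m)$.*

(iv) *Among all orderings of $\tau_{m+1},\dots,\tau_n$, the increasing one minimizes $\Lambda_{m,n}$ and the decreasing one maximizes it.*

*Proof.* For $j<n$ we have $c_j=\tanh x_j$ with $x_j=\frac12\log(T_{j-1}/T_j)$, and the $x_j$ add up to $\frac12\log(T/\tau_n)$. Moreover, $0\le x-\tanh x\le x^3/3$ for $x\ge0$. For non-decreasing parameters $x_j\le\frac1{2(n-j)}$, so the total difference is at most $\frac1{24}\sum i^{-3}<0.06$. This proves (i).

Items (ii) and (iii) follow from (3) and (i).

For (iv), let $a=\tau_j$, $b=\tau_{j+1}$ and $s=a+b+2T_{j+1}$. Interchanging $a$ and $b$ increases $\Lambda_{m,n}$ by $2ab\big[(s^2-b^2)^{-1}-(s^2-a^2)^{-1}\big]$, which has the sign of $b-a$. □

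## 5. Optimality of the Constant

In this section we construct sequences for which both estimates in the proof of Theorem 4.2 are asymptotically equalities. We keep the notation of Section 4, write $\Lambda=\Lambda_{m,n}$, and set $c_m:=1$. Define

$$w_m=0,\qquad w_j=w_{j-1}+\frac{c_{j-1}+c_j}2\quad(m<j\le n),\qquad a_j=w_j+\frac{1-c_j^2}4\quad(m\le j\le n).\tag{11}$$

Then $a_m=0$ and $a_n=w_n=\Lambda$. Since $0<c_j\le1$ and $a_j-a_{j-1}=(w_j-w_{j-1})\big(1+\frac{c_{j-1}-c_j}2\big)$, we have

$$0<\tfrac12(w_j-w_{j-1})\le a_j-a_{j-1}\le\tfrac32(w_j-w_{j-1}).\tag{12}$$

**Lemma 5.1.** *For $m\le j<l\le n$,*

$$\sum_{k=j+1}^l\tau_k\big[(a_k-a_j)-(w_k-w_j)^2\big]=T_l\Big[\Big(w_l-w_j+\frac{c_l}2\Big)^2-\frac{c_j^2}4\Big]\ge0 .$$

*Proof.* Fix $j$. Put $x_k=w_k-w_j$ and $\Phi_k=T_k[(x_k+c_k/2)^2-c_j^2/4]$, so that $\Phi_j=0$. For $k>j$ we have

$$x_{k-1}+\tfrac12c_{k-1}=x_k-\tfrac12c_k,\qquad T_{k-1}-T_k=\tau_k=(T_{k-1}+T_k)c_k .$$

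It follows that

$$\Phi_k-\Phi_{k-1}=\tau_k\Big[x_k-x_k^2+\frac{c_j^2-c_k^2}4\Big]=\tau_k\big[(a_k-a_j)-x_k^2\big].$$

Summation gives the identity. The right-hand side is non-negative because $x_l\ge c_j/2$. □

**Theorem 5.2.** *Let the parameters, the indices $1\le m<n$ and a number $C<\Lambda_{m,n}$ be given.*

(i) *Inequality (2) fails for $K=\mathrm{Id}$ on $\mathbb R^2$ and some maximum $J$ of finitely many affine functions.*

(ii) *If $m\ge2$, then (2) fails, with $p_0=0$ and suitable data $g\in K(\operatorname{dom}J)$, in each of the following settings:*

- (a) *$J$ is a suitable norm on $\mathbb R^3$ and $K=\mathrm{Id}$;*
- (b) *$J=\|\cdot\|_{\ell^1}$ on some $\mathbb R^d$ and $K$ is a suitable $3\times d$ matrix;*
- (c) *$J$ is the total variation on $L^2(0,1)$ and $K:L^2(0,1)\to\mathbb R^4$ is suitable.*

*Proof.* (i) Fix $\eta>0$. For small $\varepsilon>0$ and $m\le k\le n$ put

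$$r_k=\Big(\varepsilon w_k,\ \sqrt{1-\varepsilon^2b_k}\Big),\qquad b_k=w_k^2+(1+\eta)a_k .\tag{13}$$

As $\varepsilon\to0$,

$$\|r_k\|^2=1-(1+\eta)\varepsilon^2a_k,\qquad \|r_k-r_j\|^2=\varepsilon^2(w_k-w_j)^2+\mathcal O(\varepsilon^4).\tag{14}$$

By (5) and Lemma 5.1, $2S_{j,l}\ge\eta\varepsilon^2\sum_{k=j+1}^l\tau_k(a_k-a_j)+\mathcal O(\varepsilon^4)$. There are finitely many pairs $j<l$, and the $a_k$ are strictly increasing. Hence, for small $\varepsilon$,

$$S_{j,l}\ge\frac{\eta\varepsilon^2}4\sum_{k=j+1}^l\tau_k(a_k-a_j),\qquad m\le j<l\le n.\tag{15}$$

Put $r_k=r_m$ for $k<m$. For $j<m$ the number $S_{j,l}$ is then either $0$ or $S_{m,l}$, so $r_1,\dots,r_n$ is admissible. By Proposition 3.2 these are the first residuals for the penalty (7). Finally, (14) gives

$$\lim_{\varepsilon\to0}\frac{\|r_m-r_n\|^2}{\|r_m\|^2-\|r_n\|^2}=\frac{\Lambda}{1+\eta},\tag{16}$$

and $\eta$ is arbitrary.

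(ii)(a) Let $g=(0,1,1)$. For $m\le k\le n$ let $r_k=(\varepsilon w_k,y_k,z_k)$, where

$$y_k^2+z_k^2=1-\varepsilon^2b_k,\qquad y_k+z_k=1-(1+\eta)\varepsilon^2a_k .$$

By the implicit function theorem, this system has a solution $(y_k,z_k)=(1,0)+\mathcal O(\varepsilon^2)$. Then (14) holds, and hence so do (15) and (16). In addition, $\|r_k\|^2=\langle r_k,g\rangle$.

Put $r_1=g$, and $r_k=r_m$ for $2\le k<m$. Since $S_{1,l}=0$, the sequence is admissible. As $\varepsilon\to0$ we have $r_k\to(0,1,0)$ and $u_k=g-r_k\to(0,0,1)$ for $k\ge2$. Therefore $\langle p_k,u_j\rangle\to\tau_1$ for $k\ge1$, $j\ge2$. Corollary 3.3 now provides the norm $\varphi$.

(b) Choose points $v_1,\dots,v_d$ in the unit ball of $\varphi$ that span $\mathbb R^3$ and include all $u_j/\varphi(u_j)$, $j\ge2$. Let them be the columns of $K$. Then $\|K^*p_k\|_\infty\le1$ for all $k$.

For $j\ge2$, let $\hat u_j$ be $\varphi(u_j)$ times the coordinate vector belonging to the column $u_j/\varphi(u_j)$, and let $\hat u_1=0$. Then $K\hat u_j=u_j$, and $\langle K^*p_k,\hat u_j\rangle=\|\hat u_j\|_{\ell^1}$ for $k=j-1,j$. Thus $K^*p_{j-1},K^*p_j\in\partial J(\hat u_j)$, and the residuals are those of (a).

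(c) Let $\sigma:[0,1]\to\mathbb R^3$ be a piecewise affine path in the unit ball of $\varphi$ that passes through all $v_i$ and has $\sigma(0)=\sigma(1)=0$. Put

$$Ku=\Big(-\int_0^1u\,\sigma'\,dx,\ \int_0^1u\,dx\Big),$$

and use the data $(g,0)$ and the multipliers $(p_k,0)$. Assumption 2.1 follows from the Poincaré inequality, and $K$ maps the step functions onto $\mathbb R^4$. For $u$ of bounded variation,

$$\langle K^*(p_k,0),u\rangle=\int\langle p_k,\sigma\rangle\,dDu\le J(u).$$

For $j\ge2$, let $\hat u_j$ be the step function of mean zero with a single jump of height $\varphi(u_j)$ at a point where $\sigma=u_j/\varphi(u_j)$. Let $\hat u_1=0$. Then $K\hat u_j=(u_j,0)$, and the last inequality is an equality for $u=\hat u_j$ and $k=j-1,j$. We conclude as in (b). □

In these examples $\|r_n\|/\|r_m\|\to1$. The constant is thus approached in the regime of a stagnating discrepancy, which is the regime that our question concerns.

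## 6. Quadratic Variation

For constant parameters, adding (2) over a partition gives $V_N\le(1+\frac12\log N)\|r_1\|^2$. In this section we show that the true order is smaller. The reason is that a large motion at little cost must be followed by a drop of the discrepancy.

**Theorem 6.1.** *Let the parameters be constant. Under Assumption 2.1, for all $N\ge2$,*

$$\boxed{V_N\le\big(38+9\sqrt{\log N}\big)\|r_1\|^2 .}$$

*Conversely, there is an absolute constant $c>0$ such that for every sufficiently large $N$ some convex $J$ on $\mathbb R^2$, with $K=\mathrm{Id}$, has $V_N\ge c\sqrt{\log N}\,\|r_1\|^2>0$.*

*Proof.* Admissibility is not affected by scaling the parameters, so we take $\tau_k=1$. Write $\nu(j,l]=\|r_j\|^2-\|r_l\|^2$. This is a non-negative additive function of the interval $(j,l]$.

*Step 1.* We claim that for integers $1\le h\le n-m$,

$$\|r_m-r_n\|\le\Big(1+\frac12\log\frac{n-m}h\Big)^{1/2}\nu(m,n]^{1/2}+3\,\nu(n-h,n+h]^{1/2}.\tag{17}$$

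We have $r_m-M(h)=r_m-M(T)+\int_h^TM'$. By (9), (10) and the Cauchy-Schwarz inequality, the norm of this vector is at most the first term on the right of (17).

Let $M^+$ be the mean of $r_{n+1},\dots,r_{n+h}$. By (5), admissibility implies

$$\sum_{k=j+1}^l\|r_k-r_j\|^2\le(l-j)\,\nu(j,l].$$

For $(j,l)=(n,n+h)$, Jensen's inequality gives $\|M^+-r_n\|^2\le\nu(n,n+h]$. For $(j,l)=(n-h,n+h)$ it gives

$$\|M(h)-r_{n-h}\|^2+\|M^+-r_{n-h}\|^2\le2\,\nu(n-h,n+h],$$

so that $\|M(h)-M^+\|^2\le4\,\nu(n-h,n+h]$. The triangle inequality proves (17).

*Step 2.* Let $1\le n_0<\dots<n_q\le N$ and $R>0$. Put $l_i=n_i-n_{i-1}$ and $h_i=\lceil e^{-R}l_i\rceil\le l_i$. Squaring (17), we obtain

$$\|r_{n_{i-1}}-r_{n_i}\|^2\le(20+R)\,\nu(n_{i-1},n_i]+18\,\nu(n_i,n_i+h_i].$$

Suppose that an integer $k$ lies in the intervals $(n_i,n_i+h_i]$ and $(n_{i'},n_{i'}+h_{i'}]$ with $i<i'$. Then

$$l_{i'}\le k-1-n_i\le h_i-1<e^{-R}l_i .$$

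Since $1\le l_i\le N$, each integer lies in at most $1+R^{-1}\log N$ of these intervals. Summing over $i$ gives

$$V_N\le\big(38+R+18R^{-1}\log N\big)\|r_1\|^2 .$$

The choice $R=\sqrt{18\log N}$ proves the upper bound.

*Step 3.* Use (11) with $m=1$ and $n=N$, and put

$$r_k=\rho_k(\cos\phi_k,\sin\phi_k),\qquad \rho_k=2-\frac{a_k}\Lambda\in[1,2],\qquad \phi_k=\frac{w_k}{\sqrt{2\Lambda}} .$$

For $j<k$,

$$\langle r_j-r_k,r_k\rangle=\rho_k(\rho_j-\rho_k)-\rho_j\rho_k\big(1-\cos(\phi_k-\phi_j)\big)\ge\frac{(a_k-a_j)-(w_k-w_j)^2}{\Lambda}.$$

By Lemma 5.1 the sequence is admissible, so it is a residual sequence.

The angle increases by $\sqrt{\Lambda/2}$ in total, in steps of size at most $1$. Hence there are at least $\lfloor\frac12\sqrt{\Lambda/2}\rfloor$ consecutive blocks over each of which it increases by an amount in $[1,2]$. Each block contributes at least $2(1-\cos1)$ to $V_N$. Since $\|r_1\|=2$ and $\Lambda\ge\frac12\log(N-1)$, the lower bound follows. □

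## 7. Well-Conditioned Penalties

In this section we return to arbitrary parameters and restrict the penalty instead. Let $B(\kappa)$ be the smallest $C$ for which (2) holds for all spaces, operators, data, initial multipliers, parameters and indices, and all $J$ with condition number at most $\kappa$. No assumption is made on the conditioning of $K$.

**Theorem 7.1.** *For all $\kappa\ge1$,*

$$\boxed{B(\kappa)\le\tfrac12\log\kappa+9 .}$$

*There is a constant $C_0$ such that $B(\kappa)\ge\frac12\log\kappa-\frac52\log\log\kappa-C_0$ for all sufficiently large $\kappa$.*

*Proof of the upper bound.* We now use the remainder $\mathcal R$ in (9). By (6) and the identity $\sum_{j=m}^{k-1}\omega_j=1/T_{k-1}$,

$$\mathcal R=\sum_{j=m}^{n-1}\omega_jD_{j,n}+\sum_{k=m+1}^n\frac{D_{k,k-1}}{T_{k-1}} .$$

Strong convexity and smoothness give the standard bounds

$$D_{j,l}\ge\frac\mu2\|u_j-u_l\|^2,\qquad D_{j,l}\ge\frac1{2\kappa\mu}\|\xi_j-\xi_l\|^2 .$$

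Put $f(h)=u_n-u_j$ for $T_j<h\le T_{j-1}$. Then $M(h)-r_n=h^{-1}\int_0^hKf$. On the same interval, (8) gives

$$\|K^*M(h)\|\le\frac{\|\xi_n-\xi_j\|}h+\frac{\|\xi_j-\xi_{j-1}\|}{T_{j-1}},$$

because $(h-T_j)/h\le\tau_j/T_{j-1}$. Also $K^*M(T)=(\xi_n-\xi_m)/T$. Integrating over the intervals and using $\tau_j\le T_{j-1}$, we find

$$\int_0^T\frac{\|f\|^2}{h^2}\,dh\le\frac{2\mathcal R}\mu,\qquad \int_0^T\|K^*M\|^2\,dh\le4\kappa\mu\mathcal R,\qquad T\|K^*M(T)\|^2\le2\kappa\mu\mathcal R .\tag{18}$$

By the spectral theorem we may assume that $H_2=L^2(X)$ and that $KK^*$ is multiplication by a function $\lambda\ge0$. The polar decomposition gives $K=\sqrt\lambda\,U$ with $\|U\|\le1$. Only finitely many vectors are involved, so we may argue at a fixed point of $X$, which we suppress in the notation.

Let $h_0=\min\{T,\mu/\lambda\}$, with $h_0=T$ if $\lambda=0$. If $\lambda T\le2\kappa\mu$, let $h_1=T$. Otherwise choose $h_1\in[\kappa\mu/\lambda,2\kappa\mu/\lambda]$ such that

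$$M(h_1)^2\le\frac\lambda{\kappa\mu}\int_0^TM^2\,dh .$$

In both cases $h_0\le h_1\le2\kappa h_0$. We split $r_m-r_n$ into three parts. The Cauchy-Schwarz inequality and the choice of $h_1$ give

$$\begin{aligned}
|r_m-M(T)+M(h_1)-M(h_0)|&\le\big(1+\tfrac12\log2\kappa\big)^{1/2}\Big((r_m-M(T))^2+2\int_0^Th\,(M')^2dh\Big)^{1/2},\\
|M(h_0)-r_n|&\le\Big(\frac\mu3\int_0^T\frac{(Uf)^2}{h^2}\,dh\Big)^{1/2},\\
|M(T)-M(h_1)|&\le\Big(\frac\lambda{\kappa\mu}\int_0^TM^2dh\Big)^{1/2}+\Big(\frac{\lambda T}{2\kappa\mu}M(T)^2\Big)^{1/2}.
\end{aligned}$$

The right-hand sides do not involve $h_0$ or $h_1$. Taking their norms in $L^2(X)$ and using (10) and (18), we obtain

$$\|r_m-r_n\|\le\big(1+\tfrac12\log2\kappa\big)^{1/2}\mathcal E^{1/2}+\big(3+\sqrt{2/3}\big)\mathcal R^{1/2}.$$

The square of the right-hand side is at most

$$\Big(1+\tfrac12\log2\kappa+\tfrac12\big(3+\sqrt{2/3}\big)^2\Big)(\mathcal E+2\mathcal R)\le\big(\tfrac12\log\kappa+9\big)(\mathcal E+2\mathcal R).$$

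The assertion follows from (9). □

For the lower bound we use the interpolation theorem [19, Thm. 4]. Let $0<\alpha<\beta$, let finitely many $\xi_k,u_k\in\mathbb R^2$ and $F_k\in\mathbb R$ be given, and put

$$\Gamma_{j,l}=F_l-F_j-\langle u_j,\xi_l-\xi_j\rangle .$$

An $\alpha$-strongly convex $F$ with $\beta$-Lipschitz gradient, $F(\xi_k)=F_k$ and $\nabla F(\xi_k)=u_k$ exists if and only if, for all $j,l$,

$$\Gamma_{j,l}\ge\frac1{2(1-\alpha/\beta)}\Big(\alpha\|\xi_l-\xi_j\|^2+\frac{\|u_l-u_j\|^2}\beta-\frac{2\alpha}\beta\langle u_l-u_j,\xi_l-\xi_j\rangle\Big).$$

The inner product equals $\Gamma_{j,l}+\Gamma_{l,j}$. For $\beta\ge2\alpha$ it is therefore sufficient that

$$\Gamma_{j,l}\ge\alpha\|\xi_l-\xi_j\|^2+\beta^{-1}\|u_l-u_j\|^2\qquad\text{for all }j,l.\tag{19}$$

*Proof of the lower bound.* Let $\tau_k=1$, $m=1$, $n=N+1$ and $\eta=1/\Lambda$. Take the residuals (13) with small $\varepsilon$. Put $g=p_0=0$ and $K=\operatorname{diag}(1,\varepsilon\Lambda)$, and define

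$$u_k=-K^{-1}r_k,\qquad \xi_k=K(r_1+\dots+r_k),\qquad F_k=-\sum_{i\le k}\|r_i\|^2-\frac{\eta\varepsilon^2}8a_k .$$

For $l>j$ we have $\Gamma_{j,l}=S_{j,l}-\frac{\eta\varepsilon^2}8(a_l-a_j)$. For $l<j$ we have

$$\Gamma_{j,l}=\sum_{k=l+1}^j\langle r_k-r_j,r_k\rangle+\frac{\eta\varepsilon^2}8(a_j-a_l),$$

where $\langle r_k-r_j,r_k\rangle\ge\frac12(\|r_k\|^2-\|r_j\|^2)$. By (15) in the first case and (14) in the second,

$$\Gamma_{j,l}\ge\frac{\varepsilon^2}{8\Lambda}\Sigma_{j,l},\qquad \Sigma_{j,l}=\sum_{k=\min(j,l)}^{\max(j,l)}|a_k-a_j| .$$

Since $c_k\ge1/(2N)$, inequality (12) gives $a_k-a_{k-1}\ge1/(4N)$. Using also $0\le w_k\le\Lambda$, we get

$$\Sigma_{j,l}\ge\frac{(l-j)^2}{8N},\qquad \Sigma_{j,l}\ge\frac{|w_l-w_j|}2\ge\frac{(w_l-w_j)^2}{2\Lambda}.$$

Next, $\|Kr_k\|^2\le2\varepsilon^2\Lambda^2$ and $|b_l-b_j|\le5\Lambda|w_l-w_j|$. For small $\varepsilon$ this yields

$$\|\xi_l-\xi_j\|^2\le16N\Lambda^2\varepsilon^2\,\Sigma_{j,l},\qquad \|u_l-u_j\|^2\le26\,\varepsilon^2(w_l-w_j)^2\le52\Lambda\varepsilon^2\,\Sigma_{j,l}.$$

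Thus (19) holds with $\alpha=(256N\Lambda^3)^{-1}$ and $\beta=832\Lambda^2$.

The penalty $J=F^*$ has condition number at most $\beta/\alpha\le2^{18}N\Lambda^5$ and satisfies $\nabla J(u_k)=\xi_k$. By (4), the $u_k$ are its iterates. Now (16) gives

$$B(2^{18}N\Lambda^5)\ge\frac\Lambda{1+1/\Lambda}\ge\Lambda-1\ge\tfrac12\log N-1 .$$

For large $\kappa$, choose $N=\lfloor2^{-18}\kappa(\log\kappa)^{-5}\rfloor$. Then $\Lambda\le\log\kappa$, and the assertion follows because $B$ is non-decreasing. □

## 8. Evolution Equations

In this section we consider the Bregman distance flow, also called the inverse scale space flow [3, 7],

$$p'(t)=g-Ku(t),\qquad K^*p(t)\in\partial J(u(t)),\qquad p(0)=p_0 .\tag{20}$$

Here $p$ is locally Lipschitz continuous, and the relations are required almost everywhere. By the monotonicity of $\partial J$, the function $p$ is unique. Hence $r(t)=g-Ku(t)$ is unique almost everywhere.

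With a run of the ALM we associate the interpolants

$$u(t)=u_k,\qquad p(t)=p_{k-1}+(t-t_{k-1})r_k,\qquad t_{k-1}\le t<t_k,\tag{21}$$

where $t_0=0$. In [7, Sec. 7] they serve as approximate solutions of (20). In fact they are exact solutions once the penalty is changed.

**Theorem 8.1.** *For every run of the ALM, the functions (21) solve (20) on $[0,\sup_kt_k)$ with the same $K$, $g$ and $p_0$, and with $J$ replaced by the penalty $\tilde J$ of (7).*

*Proof.* By Lemma 3.1 and Proposition 3.2, the convex set $\partial\tilde J(u_k)$ contains $K^*p_{k-1}$ and $K^*p_k$. It therefore contains $K^*p(t)$ for $t_{k-1}\le t<t_k$. □

The penalty $\tilde J$ depends on the run, and in particular on $g$. A related realization theorem, for sufficiently smooth self-contracted curves, is due to Durand-Cartagena and Lemenant [5].

**Theorem 8.2.** *Consider the inequality*

$$\|Ku(t)-Ku(s)\|^2\le C\big(\|r(s)\|^2-\|r(t)\|^2\big),\qquad s<t.\tag{22}$$

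(i) *If $J$ has condition number at most $\kappa$, the continuous solution of (20) satisfies (22) with $C=\frac12\log\kappa+9$.*

(ii) *For every $C$, and in each of the settings (a)–(c) of Theorem 5.2, there is a solution of (20) for which (22) fails on a set of pairs $(s,t)$ of positive measure.*

*Proof.* (i) The flow is the ordinary differential equation $p'=g-K\nabla J^*(K^*p)$, whose right-hand side is Lipschitz continuous. The ALM with constant parameter $\tau$ is its implicit Euler scheme, which converges locally uniformly as $\tau\to0$. Since $u=\nabla J^*(K^*p)$, the assertion follows from Theorem 7.1.

(ii) Take constant parameters, $m=2$, and $n$ so large that $\Lambda_{2,n}>C$. In the proof of Theorem 5.2(ii), both $K^*p_{j-1}$ and $K^*p_j$ are subgradients of $J$ at the $j$-th iterate. Hence (21) solves (20) with the same $J$. Inequality (22) fails for $s\in(t_1,t_2)$ and $t\in(t_{n-1},t_n)$. □

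The following example shows that a single flow can have infinite quadratic variation on a bounded interval.

**Example 8.3.** Let $K=\mathrm{Id}$ on $\mathbb R^3$, $p_0=0$, $g=r_1=(0,0,2)$ and $\tau_1=2$. For $k\ge2$ let $\tau_k=2^{-k}$ and

$$r_k=(\cos\psi_k\cos\phi_k,\ \cos\psi_k\sin\phi_k,\ 1+\sin\psi_k),\qquad \phi_k=\frac15\sum_{i\le k}\frac1i,\qquad \psi_k=\frac{12}{25}\sum_{i>k}\frac1{i^2}\le\frac14 .$$

Then $\|r_k\|^2=2+2\sin\psi_k=\langle r_k,g\rangle$, so $S_{1,l}=0$. For $2\le j<k$ we have

$$\|r_j\|^2-\|r_k\|^2\ge\tfrac32(\psi_j-\psi_k),\qquad \|r_j-r_k\|^2\le(\phi_k-\phi_j)^2+\tfrac14(\psi_j-\psi_k).$$

Inserting these bounds into (5) and using $\sum_{i\ge1}i^22^{-i}=6$, we find

$$2S_{j,l}\ge2^{-j-1}(\psi_j-\psi_{j+1})-2^{-j}\sum_{i\ge1}\frac{2^{-i}\,i^2}{25(j+1)^2}=0 .$$

For $j\ge2$ we have $\langle g,u_j\rangle=2-2\sin\psi_j\ge\frac32$. All $r_i$ and $u_j$ have norm at most $2$, so $\langle p_k,u_j\rangle\ge3-2=1$ for $k\ge1$.

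By Corollary 3.3, the functions (21) solve (20) on $[0,\frac52)$ for a norm $J$ on $\mathbb R^3$. As $t\uparrow\frac52$, the solution $u(t)$ accumulates at every point of a circle of radius one. It has no left limit, and its quadratic variation is infinite.

In [2] the derivative $u'$ of the inverse scale space flow is shown to be a spectral representation in the sense of distributions for every semi-norm on $\mathbb R^d$, and a finite sum of Dirac masses for polyhedral ones. The example shows that $u'$ need not be a Radon measure. Spirals of convex gradient flows around a minimizer are known [4]. In the present example the dual flow spirals in finite time, at a speed that is bounded away from zero.

## 9. Conclusion

For the Tikhonov-Morozov method, a stagnating discrepancy certifies a stagnating fit. For the ALM with a general convex penalty, this certificate is weaker by exactly the factor $\Lambda_{m,n}$. The factor stays bounded if the parameters increase geometrically or if the penalty has a finite condition number. For constant parameters it is logarithmic in the number of steps, and the quadratic variation has worst-case order $\sqrt{\log N}$. For the flow, no universal factor exists.

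Three points are not settled here. We have not determined the leading constant in Theorem 6.1, nor the second-order term of $B(\kappa)$. Moreover, our total variation example uses an operator adapted to the parameters, so it does not decide whether total variation denoising, with $K=\mathrm{Id}$, satisfies (2) with an absolute constant.
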